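\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Tr}{\operatorname{\mathsf{Tr}}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\abar}{\overline{\alpha}}
\newcommand{\dbar}{\overline{\delta}}
\newcommand{\esc}{\varepsilon_{\mathsf{score}}}

\title{A Short Proof of the $O(d/T)$ Convergence Bound\\
for Diffusion Probabilistic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
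Li and Yan proved that $T$ steps of the DDPM sampler in dimension $d$ have
total variation error $O(d\log^3T/T+\esc\sqrt{\log T})$, assuming only a first
moment bound on the data and $\ell_2$ score error $\esc$. We give a short,
self-contained proof of their theorem, with explicit constants and with
$\log^2T$ in place of $\log^3T$. Jensen's inequality and the Cram\'er--Rao
inequality bound the error of one step by an increment of Fisher information.
These increments are summed by parts. A recursion for one bounded test function
then accounts for the score error. The proof uses no typical sets, tail
estimates, auxiliary processes or differential equations. Changing one
parameter gives the $\widetilde O(k/T)$ rate for data of intrinsic
dimension $k$.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A diffusion model corrupts a data point by a chain $X_0\to X_1\to\cdots\to X_T$
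of Gaussian perturbations. It generates a new point by running a chain
$Y_T\to\cdots\to Y_1$ in the opposite direction, guided by estimates of the
scores $\nabla\log p_{X_t}$. The standard reverse chain is the denoising
diffusion probabilistic model (DDPM) of \citet{HJA}.

The usual analysis bounds the Kullback--Leibler (KL) divergence between the two
path laws \citep{CCLLSZ,BDDD,RP}. For general data it gives the rate
$\sqrt{d/T}$ in total variation (TV), up to logarithms.
\citet[Theorem~1]{LY} improved this to $d/T$, under a first moment assumption
and with scores that are accurate only in $\ell_2$. Their theorem is the
subject of this paper.

\paragraph{Prior proofs.}
We know of two routes to the rate $d/T$.
\begin{itemize}
\item \emph{Density expansions on typical sets.} \citet{LY} expand a one-step
density ratio on a typical set and treat the complement by a dyadic
decomposition. They combine discretization and score errors through two
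auxiliary killed chains on $\R^d\cup\{\infty\}$. The linear dependence on $d$
comes from an adaptation of \citet[Lemma~2]{LWCC}, which compares posterior
covariances at neighboring noise levels.
\item \emph{Comparison with the probability flow.} \citet{JZ}, for a variant of
DDPM, and \citet{JZL}, for DDPM itself, compare each step with an exact
probability flow ODE step followed by added noise. They assume a second moment
and obtain the stronger conclusion of a KL bound. The main work is to control
the change of the score along the flow. Its derivative involves third
derivatives of the log-density, and a direct moment estimate loses a power
of $d$ \citep[Section~4]{JZ}.
\end{itemize}
For structured data, \citet{LHC} prove the rate $k/T$ under bounded support.
The revised version of \citet{AB} also contains TV bounds, including one with
explicit constants for Gaussian mixtures.\footnote{We have examined the
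arguments of only the earlier, KL version of \citet{AB}. Our comparison of
proofs does not cover the TV arguments added in the revision.}
Table~\ref{tab} compares the proofs that apply to the sampler of
Theorem~\ref{thm:main}.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|l|}
\hline
Proof & TV rate & Moment & Main tools\\
\hline
\citet{LY} & $d\log^3T/T$ & first &
typical sets, killed chains, covariance comparison\\
\citet{JZL} & $d\log^2T/T$ & second &
probability flow, score estimates along the flow\\
This paper & $d\log^2T/T$ & first &
Jensen, Cram\'er--Rao, Donsker--Varadhan\\
\hline
\end{tabular}
\caption{Proofs of the $d/T$ rate for DDPM on general data.}\label{tab}
\end{table}

\paragraph{Our contributions.}
The proof rests on three observations.
\begin{itemize}
\item \emph{A one-sided bound is enough.} TV is at most the mean positive part
of a log-likelihood ratio. Jensen's inequality bounds the relevant ratio from
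above, on all of $\R^d$, by a nonnegative quantity of second order in the step
size. Nothing has to be truncated.
\item \emph{The Cram\'er--Rao inequality gives the factor $d$.} It bounds the
mean of the main term by a difference of Fisher informations at two consecutive
grid points. This replaces the covariance comparison.
\item \emph{TV errors and KL errors fit in one recursion.} For a suitable test
function, the one-step TV errors add linearly and the score errors add under a
square root. This replaces the killed chains.
\end{itemize}

Several ideas are borrowed. The change of variables and the intermediate noise
level in Step~1 are due to \citet{LY}. So is the use of convexity there, which
appears in their proof as the inequality $\xi_t\le0$. They bound the sampler's
density from below, and must therefore estimate $\xi_t$. We bound it from
above, and can discard $\xi_t$. Summing increments of the Fisher information or
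of the denoising error is familiar from KL analyses \citep{BDDD,CDG,RP}. The
Bayesian use of the Cram\'er--Rao inequality goes back to \citet{VT}. Step~3
combines the logarithmic transform of stochastic control \citep{DE} with the
proof of Pinsker's inequality in \citet[Chapter~4]{BLM}.

\section{Problem set-up}

The model and the schedule are those of \citet{LY}.

\paragraph{Forward process.}
Let $T\ge2$ and $\beta_1,\dots,\beta_T\in(0,1)$. Put $\alpha_t=1-\beta_t$ and
$\abar_t=\alpha_1\cdots\alpha_t$. Draw $X_0\sim p_{\mathsf{data}}$ in $\R^d$
and set $X_t=\sqrt{\alpha_t}X_{t-1}+\sqrt{\beta_t}W_t$, with independent
standard Gaussian vectors $W_t$. Given $X_0$, the law of $X_t$ is
$\mathcal N(\sqrt{\abar_t}X_0,(1-\abar_t)I)$. For constants $c_0,c_1>0$, the
schedule is
\begin{equation}\label{eq:schedule}
\beta_1=T^{-c_0},\qquad
\beta_{t+1}=\gamma\min\{\beta_1(1+\gamma)^t,1\}\quad(1\le t<T),\qquad
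\gamma\coloneqq\frac{c_1\log T}{T}.
\end{equation}
We call $\delta_t\coloneqq\beta_t/(1-\abar_t)$, for $t\ge2$, the relative step
size.

\paragraph{Reverse process.}
Let $s_t^\star=\nabla\log p_{X_t}$, and let $s_t:\R^d\to\R^d$ be arbitrary
Borel estimates, with errors
\[
\varepsilon_t^2\coloneqq\E\|s_t(X_t)-s_t^\star(X_t)\|^2,\qquad
\esc^2\coloneqq\frac1T\sum_{t=1}^T\varepsilon_t^2 .
\]
The sampler draws independent standard Gaussian vectors $Y_T,Z_T,\dots,Z_2$ and
computes
\begin{equation}\label{eq:ddpm}
Y_{t-1}=\frac{Y_t+\beta_ts_t(Y_t)+\sigma_tZ_t}{\sqrt{\alpha_t}}
\qquad(t=T,\dots,2).
\end{equation}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $y_+=\max\{y,0\}$, and $\varphi_v$
for the density of $\mathcal N(0,vI)$. TV is normalized as
$\TV(P,Q)=\sup_{0\le f\le1}(\int f\,dP-\int f\,dQ)$, which equals
$\int(p-q)_+$ for densities. Besides Pinsker's inequality
$\TV\le\sqrt{\KL/2}$, we use the Donsker--Varadhan inequality and Hoeffding's
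lemma \citep[Chapters~4 and~2]{BLM}:
\begin{alignat}{2}
\textstyle\int f\,dP&\le\textstyle\log\int e^f\,dQ+\KL(P\,\|\,Q)
&\qquad&\text{for bounded measurable }f,\label{eq:DV}\\
\log\E e^{\lambda\xi}&\le\lambda\E\xi+\lambda^2/8
&&\text{for random }\xi\in[0,1]\text{ and }\lambda>0.\label{eq:hoeffding}
\end{alignat}

\section{Main results}

\subsection{General data: the $O(d/T)$ bound}

\begin{assumption}\label{ass}
For some $c_M>0$ we have $\E\|X_0\|\le T^{c_M}$ and $c_1\ge2c_0+2c_M+2$.
\end{assumption}

The first condition is the data assumption of \citet{LY}. The second quantifies
their requirement that $c_1$ be sufficiently large.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, the sampler \eqref{eq:ddpm} with schedule
\eqref{eq:schedule} and $\sigma_t^2=\beta_t$ satisfies
\begin{equation}\label{eq:main}
\TV(p_{X_1},p_{Y_1})\le28c_1^2\,\frac{d\log^2T}{T}
+\frac{\esc}{2}\sqrt{c_1\log T}.
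\end{equation}
\end{theorem}

\begin{itemize}
\item \emph{Relation to the original statement.} The bound holds for all
$d\ge1$ and $T\ge2$. It implies Theorem~1 of \citet{LY}, whose constant also
depends on $c_1$. The power $\log^2T$ was obtained earlier by \citet{JZL} under
a second moment assumption.
\item \emph{Other schedules.} We in fact prove that, for any data distribution
and any schedule with $\max_{t\ge2}\delta_t\le\dbar\le1/4$,
\begin{equation}\label{eq:general}
\TV(p_{X_1},p_{Y_1})\le\TV(p_{X_T},p_{Y_T})+d\big(\dbar+6T\dbar^2\big)
+\frac12\Big(\sum_{t=2}^T\beta_t\varepsilon_t^2\Big)^{1/2}.
\end{equation}
The moment assumption is needed only to bound the first term.
\end{itemize}

\subsection{Data with low-dimensional structure}

\begin{definition}[Intrinsic dimension]\label{def}
Fix constants $c_\varepsilon\ge c_0/2$ and $C_{\mathsf{cover}}>0$. The data
have intrinsic dimension $k\ge1$ if the support of $p_{\mathsf{data}}$ is
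covered by $N$ balls of radius $T^{-c_\varepsilon}$, where
$\log N\le C_{\mathsf{cover}}k\log T$.
\end{definition}

\begin{theorem}\label{thm:low}
Let Assumption~\ref{ass} hold, and let the data have intrinsic dimension $k$.
Use the schedule \eqref{eq:schedule} and
$\sigma_t^2=\beta_t(\alpha_t-\abar_t)/(1-\abar_t)=\beta_t(1-\delta_t)$. Then
\[
\TV(p_{X_1},p_{Y_1})\le c\,\frac{k\log^3T}{T}+\esc\sqrt{c_1\log T}
+\sqrt d\,T^{2c_0-c_1},
\]
where $c$ depends only on $c_1$ and $C_{\mathsf{cover}}$.
\end{theorem}

The last term is an initialization error. It is at most $1/T$ when
$d\le T^{2(c_1-2c_0-1)}$, and we then recover Theorem~2 of \citet{LY}. That
theorem is stated with no restriction on $d$, but some restriction is
necessary; see the end of Section~\ref{sec:low}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Preliminaries}

Let $K_t$ be the Markov kernel of the update \eqref{eq:ddpm}, and let
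$K_t^\star$ be the same kernel with $s_t^\star$ in place of $s_t$. The
discretization error of step $t$ is
\[
\Delta_t\coloneqq\TV(p_{X_{t-1}},\,p_{X_t}K_t^\star)\qquad(2\le t\le T).
\]
To remove the scaling factors, define for $v>0$ the smooth positive density
$q_v$ and its Fisher information,
\[
q_v(x)\coloneqq\E\varphi_v(x-X_0),\qquad
J(v)\coloneqq\int\|\nabla\log q_v\|^2q_v .
\]
Put $v_t=1/\abar_t-1$ and $h_t=v_t-v_{t-1}=\beta_t/\abar_t$, so that
$\delta_t=h_t/v_t$. Then $X_t/\sqrt{\abar_t}$ has density $q_{v_t}$, and
$\nabla\log q_{v_t}(x/\sqrt{\abar_t})=\sqrt{\abar_t}\,s_t^\star(x)$.

When $t$ is fixed we write $v,h,\delta$ for $v_t,h_t,\delta_t$. Let
$U=X_0+\sqrt v\,W$, with $W$ standard Gaussian and independent of $X_0$, and
set
\begin{gather*}
F(x)=x+h\nabla\log q_v(x),\qquad A(x)=\nabla F(x),\\
g(x)=\E[W\mid U=x],\qquad \Sigma(x)=\Cov(W\mid U=x).
\end{gather*}
Conditional laws are defined at every $x$ by Bayes' formula. Dividing
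\eqref{eq:ddpm} by $\sqrt{\abar_{t-1}}$ shows that
\begin{equation}\label{eq:rescaled}
\Delta_t=\TV\big(q_{v-h},\;p_{F(U)}*\varphi_{\sigma_t^2/\abar_t}\big).
\end{equation}
Parts (a) and (b) of the next lemma come from Tweedie's formulas
\citep{Efron}. Part (c) is the Cram\'er--Rao inequality for the true reverse
step.

\begin{lemma}\label{lem:basic}
For any $p_{\mathsf{data}}$, any $0<h<v$ and $\delta=h/v$:
\begin{enumerate}
\item[(a)] $F(x)=x-\delta\sqrt v\,g(x)$ and
$A(x)=(1-\delta)I+\delta\Sigma(x)\succ0$;
\item[(b)] $\E\Tr\Sigma(U)=d-vJ(v)$, and hence $J(v)\le d/v$ and
$\E\Tr A(U)=d-hJ(v)$;
\item[(c)] $\E\Tr\big(A(U)^{-1}\big)\le d+hJ(v-h)$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:basic}.\end{proof}

\subsection{Step 1: bounding the error of one step}

\begin{lemma}\label{lem:step}
If $\sigma_t^2=\beta_t$ and $\delta_t\le1/4$, then $J(v_{t-1})\ge J(v_t)$ and
\[
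\Delta_t\le h_t\big(J(v_{t-1})-J(v_t)\big)+4\delta_t^2d .
\]
\end{lemma}

\begin{proof}
Let $\rho=1-2\delta$, so that
$q_{v-h}=q_{\rho v}*\varphi_{\sigma_t^2/\abar_t}$. Convolution does not
increase TV, so \eqref{eq:rescaled} gives
$\Delta_t\le\TV(p_{F(U)},q_{\rho v})$. Since $\nabla F\succ0$ everywhere, $F$
is strictly monotone and therefore injective. Thus
$p_{F(U)}(F(x))=q_v(x)/\det A(x)$, and
\begin{equation}\label{eq:positive}
\Delta_t\le\E\big(1-e^{-L(U)}\big)_+\le\E\,L(U)_+,\qquad
L(x)\coloneqq\log\frac{q_v(x)}{q_{\rho v}(F(x))}-\log\det A(x).
\end{equation}
Given $U=x$, we have $x-X_0=\sqrt v\,W$ and
$F(x)-X_0=\sqrt v\,(W-\delta g(x))$. Bayes' formula gives
\[
\frac{q_{\rho v}(F(x))}{q_v(x)}
=\E\Big[\frac{\varphi_{\rho v}(F(x)-X_0)}{\varphi_v(x-X_0)}\,\Big|\,U=x\Big]
=\rho^{-d/2}\,\E\Big[\exp\Big(\frac{\|W\|^2}{2}
-\frac{\|W-\delta g(x)\|^2}{2\rho}\Big)\,\Big|\,U=x\Big].
\]
We now suppress the argument $x$. The two squared norms have conditional means
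$\Tr\Sigma+\|g\|^2$ and $\Tr\Sigma+(1-\delta)^2\|g\|^2$. By Jensen's
inequality,
\begin{equation}\label{eq:jensen}
L\le\frac d2\log\rho+\frac{1-\rho}{2\rho}\Tr\Sigma
+\frac{(1-\delta)^2-\rho}{2\rho}\|g\|^2-\log\det A .
\end{equation}
For $\rho=1-2\delta\ge1/2$, the first term is at most $-\delta d$. The
coefficients of $\Tr\Sigma$ and $\|g\|^2$ are at most $\delta+4\delta^2$ and
$\delta^2$. Moreover $\delta(\Tr\Sigma-d)=\Tr(A-I)$ and
$-\log\det A\le\Tr(A^{-1}-I)$. Therefore
\[
L\le\Tr(A+A^{-1}-2I)+4\delta^2\,\E\big[\|W\|^2\mid U=x\big].
\]
Both terms on the right are nonnegative, so their sum also bounds $L_+$. At
$x=U$, the second term has mean $4\delta^2d$. By Lemma~\ref{lem:basic}(b,c),
the first has mean at most $h(J(v-h)-J(v))$, which is thus nonnegative.
\end{proof}

\subsection{Step 2: summing the discretization errors}

Suppose that $\delta_t\le\dbar\le1/4$ for all $t\ge2$, and write $J_t=J(v_t)$.
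Since $J_{t-1}\ge J_t$, we may replace $h_t$ by $\dbar v_t$ in
Lemma~\ref{lem:step}. Summation by parts and $0\le J_t\le d/v_t$ give
\[
\sum_{t=2}^Tv_t(J_{t-1}-J_t)=v_1J_1-v_TJ_T+\sum_{t=2}^Th_tJ_{t-1}
\le d+d\sum_{t=2}^T\frac{\delta_t}{1-\delta_t}\le d(1+2T\dbar).
\]
Hence
\begin{equation}\label{eq:sum}
\sum_{t=2}^T\Delta_t\le d\big(\dbar+6T\dbar^2\big).
\end{equation}

\subsection{Step 3: adding the estimation error}

The measures $K_t^\star(x,\cdot)$ and $K_t(x,\cdot)$ are Gaussian with equal
covariances, so
\[
\kappa_t\coloneqq\E\,\KL\big(K_t^\star(X_t,\cdot)\,\|\,K_t(X_t,\cdot)\big)
=\frac{\beta_t^2\varepsilon_t^2}{2\sigma_t^2}.
\]

\begin{lemma}\label{lem:chain}
For any choice of $\sigma_t>0$,
\[
\TV(p_{X_1},p_{Y_1})\le\TV(p_{X_T},p_{Y_T})+\sum_{t=2}^T\Delta_t
+\Big(\frac12\sum_{t=2}^T\kappa_t\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Fix a measurable $f_1:\R^d\to[0,1]$ and $\lambda>0$. Define recursively
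$f_t=\lambda^{-1}\log K_te^{\lambda f_{t-1}}$, that is,
\[
f_t(y)=\lambda^{-1}\log\E\big[e^{\lambda f_1(Y_1)}\mid Y_t=y\big].
\]
Every $f_t$ takes values in $[0,1]$. The definition of $\Delta_t$, followed by
\eqref{eq:DV} applied to $\lambda f_{t-1}$, gives
\[
\E f_{t-1}(X_{t-1})\le\E(K_t^\star f_{t-1})(X_t)+\Delta_t
\le\E f_t(X_t)+\kappa_t/\lambda+\Delta_t .
\]
At time $T$ we have $\E f_T(X_T)\le\E f_T(Y_T)+\TV(p_{X_T},p_{Y_T})$. By
Jensen's inequality and \eqref{eq:hoeffding},
\[
\E f_T(Y_T)\le\lambda^{-1}\log\E e^{\lambda f_1(Y_1)}\le\E f_1(Y_1)+\lambda/8 .
\]
Adding these inequalities yields
\[
\E f_1(X_1)-\E f_1(Y_1)\le\TV(p_{X_T},p_{Y_T})+\sum_{t=2}^T\Delta_t
+\frac1\lambda\sum_{t=2}^T\kappa_t+\frac\lambda8 .
\]
Take the infimum over $\lambda$ and the supremum over $f_1$.
\end{proof}

With $\sigma_t^2=\beta_t$, Lemma~\ref{lem:chain} and \eqref{eq:sum} prove
\eqref{eq:general}. It remains to insert the schedule. The first term of
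\eqref{eq:main} is $28dT\gamma^2$, and $T\gamma=c_1\log T\ge1$. So
\eqref{eq:main} is trivial if $\gamma>1/8$. Otherwise,
Lemma~\ref{lem:schedule} in Appendix~\ref{app:technical} allows
$\dbar=2\gamma$ and gives $\TV(p_{X_T},p_{Y_T})\le2d/T$. The first two terms of
\eqref{eq:general} are then at most
\[
d\,(2/T+2\gamma+24T\gamma^2)\le28dT\gamma^2 .
\]
The third is at most $\frac12\esc\sqrt{T\gamma}$, because $\beta_t\le\gamma$
for $t\ge2$. This proves Theorem~\ref{thm:main}.

\section{Proof of Theorem~\ref{thm:low}}\label{sec:low}

\subsection{Preliminaries}

We keep the notation of Section~\ref{sec:proof}. The role of the dimension is
now played by the denoising error $D(v)\coloneqq\E\Tr\Sigma(U)=d-vJ(v)$.
Entropy bounds for this quantity are known; see \citet{AB} for discrete data.
We use the following version.

\begin{lemma}\label{lem:cover}
If $N$ balls of radius $r$ cover the support of $p_{\mathsf{data}}$, then
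$D(v)\le8\log N+2r^2/v$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:cover}.\end{proof}

Since $v_t\ge\beta_1\ge T^{-2c_\varepsilon}$, we have
$0\le D_t\coloneqq D(v_t)\le\overline D\coloneqq8\log N+2$ for all $t$. As
before, we may assume $\gamma\le1/8$ and take $\dbar=2\gamma$.

\subsection{Main proof}

Now $\sigma_t^2/\abar_t=(1-\delta)h$, so
$q_{v-h}=q_{\rho v}*\varphi_{\sigma_t^2/\abar_t}$ holds with
$\rho=(1-\delta)^2$. The derivations of \eqref{eq:positive} and
\eqref{eq:jensen} used no other property of $\rho$. Put $a=\delta/(1-\delta)$
and $B=A/(1-\delta)=I+a\Sigma$. The term $\|g\|^2$ drops out of
\eqref{eq:jensen}, which becomes
\[
L\le\Big(a+\frac{a^2}{2}\Big)\Tr\Sigma-\log\det B
\le\Tr(B+B^{-1}-2I)+\frac{a^2}{2}\Tr\Sigma .
\]
Again both terms on the right are nonnegative. We have $\E\Tr B(U)=d+aD(v)$,
and Lemma~\ref{lem:basic}(c) gives
$\E\Tr(B(U)^{-1})\le(1-\delta)(d+hJ(v-h))=d-\delta D(v-h)$. Therefore, with
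$a_t=\delta_t/(1-\delta_t)$,
\[
\Delta_t\le a_t\big[D_t-D_{t-1}+\delta_tD_{t-1}\big]+\frac{a_t^2}{2}D_t,
\]
and the bracket is nonnegative. Replace $a_t$ by its upper bound $4\dbar/3$ and
sum:
\[
\sum_{t=2}^T\Delta_t\le\frac{4\dbar}{3}\,\overline D\,(1+T\dbar)
+\frac{8}{9}T\dbar^2\,\overline D\le16\,\overline D\,T\gamma^2 .
\]
Also $\kappa_t=\beta_t\varepsilon_t^2/(2(1-\delta_t))\le\gamma\varepsilon_t^2$.
Lemmas~\ref{lem:chain} and~\ref{lem:schedule} now give Theorem~\ref{thm:low}.

To see that $d$ cannot be removed entirely, take $X_0=0$ and exact scores. Then
$Y_t/\sqrt{\abar_t}\sim\mathcal N(0,w_tI)$, where $w_T-v_T=1$ and
$w_{t-1}-v_{t-1}=(1-\delta_t)^2(w_t-v_t)$. The ratio $w_1/v_1$ exceeds $1$ and
does not depend on $d$. Hence $\TV(p_{X_1},p_{Y_1})\to1$ as $d\to\infty$ with
$T$ fixed, although $k=1$.

\section{Discussion}

Pinsker's inequality costs a square root because a log-likelihood ratio can
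have a small mean and much larger fluctuations. For one DDPM step, the ratio
$L$ has a nonnegative upper bound whose mean is already of second order, so
this cost is avoided. Summing before estimating is what keeps the dependence on
$d$ linear. At a single noise level, $\E\Tr(\Sigma(U)^2)$ can be of order
$d^{3/2}$ \citep[Proposition~5.1]{GJ}.

The argument controls only one side of $L$, and it does not give the KL bounds
of \citet{JZ} and \citet{JZL}. It also does not decide whether $d/T$ is the
optimal worst-case rate. Lemma~\ref{lem:chain} holds for arbitrary Markov
kernels, with $\kappa_t$ defined as the mean KL divergence, so it can be
applied to other stochastic samplers.

\appendix

\section{Proof of the auxiliary lemma in Section~\ref{sec:proof}}
\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Let $U=V+\sqrt\tau\,G$ have density $q_v$, with $G$ standard Gaussian and
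independent of $V$. Completing the square in Bayes' formula gives
$\E[e^{\theta^\top G}\mid U=x]
=e^{\|\theta\|^2/2}q_v(x-\sqrt\tau\,\theta)/q_v(x)$ for all $\theta\in\R^d$.
Differentiate the logarithm at $\theta=0$:
\begin{equation}\label{eq:tweedie}
\E[G\mid U=x]=-\sqrt\tau\,\nabla\log q_v(x),\qquad
\Cov(G\mid U=x)=I+\tau\nabla^2\log q_v(x).
\end{equation}
Taking $V=X_0$ and $\tau=v$ proves (a). It also proves (b), since
$\E\Tr\Sigma(U)=\E\|W\|^2-\E\|g(U)\|^2=d-vJ(v)$.

For (c), take $V\sim q_{v-h}$ and $\tau=h$. Given $U=x$, the vector $G$ has
density $\pi_x(z)\propto\varphi_1(z)\,q_{v-h}(x-\sqrt h\,z)$. By
\eqref{eq:tweedie} its covariance is $A=A(x)$; call its mean $m$. As $q_{v-h}$
and its gradient are bounded, integration by parts gives
$\int\nabla\pi_x(z)(z-m)^\top dz=-I$. Hence
\[
0\le\int\big\|\nabla\log\pi_x(z)+A^{-1}(z-m)\big\|^2\pi_x(z)\,dz
=\int\|\nabla\log\pi_x\|^2\pi_x-\Tr(A^{-1}).
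\]
Averaging over $x\sim q_v$, we obtain
\[
\E\Tr\big(A(U)^{-1}\big)\le\E\big\|G+\sqrt h\,\nabla\log q_{v-h}(V)\big\|^2
=d+hJ(v-h),
\]
because $G$ is centered and independent of $V$.
\end{proof}

\section{Proof of the auxiliary lemma in Section~\ref{sec:low}}
\label{app:cover}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
This is the standard analysis of least squares over a finite set. Let
$x_1,\dots,x_N$ be the centers, and put $e_i=(x_i-X_0)/\sqrt v$. Let $x_n$ be
the center nearest to $U$ and $x_j$ the center nearest to $X_0$, with ties
broken by index. Estimating $W$ by $(U-x_n)/\sqrt v$ has error $e_n$, so
$D(v)\le\E\|e_n\|^2$. The inequality $\|W-e_n\|^2\le\|W-e_j\|^2$ implies
\[
\tfrac12\|e_n\|^2\le4\max_i\zeta_i+\|e_j\|^2-2W^\top e_j,\qquad
\zeta_i\coloneqq\tfrac12W^\top e_i-\tfrac18\|e_i\|^2 .
\]
Since $W$ is independent of $X_0$, we have $\E W^\top e_j=0$ and
$\E e^{\zeta_i}=1$. Thus
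$\E\max_i\zeta_i\le\log\sum_i\E e^{\zeta_i}=\log N$. Finally,
$\|e_j\|^2\le r^2/v$.
\end{proof}

\section{A technical lemma on the schedule}\label{app:technical}

\begin{lemma}\label{lem:schedule}
Let Assumption~\ref{ass} hold and let $\gamma\le1/8$. Then the schedule
\eqref{eq:schedule} satisfies $\delta_t\le2\gamma$ for $2\le t\le T$, and
\[
\TV(p_{X_T},p_{Y_T})\le1/T+\sqrt d\,T^{2c_0-c_1}\le2d/T .
\]
\end{lemma}

\begin{proof}
Put $b_t=\min\{\beta_1(1+\gamma)^t,1\}$ and $S_t=\beta_1+\dots+\beta_t$. Then
$S_t\ge b_{t-1}$ by induction: $S_1=b_0$, and
$S_{t+1}=S_t+\gamma b_t\ge(1+\gamma)b_{t-1}\ge b_t$. Hence
$1-\abar_t\ge1-e^{-b_{t-1}}\ge b_{t-1}/2$. Since $\beta_t=\gamma b_{t-1}$ for
$t\ge2$, this gives $\delta_t\le2\gamma$.

Next, $\log(1+\gamma)\ge\gamma/2$, so $b_t=1$ for $t\ge2c_0T/c_1$. Therefore
$S_T\ge\gamma(T-1-2c_0T/c_1)$, and
$\abar_T\le e^{-S_T}\le2T^{2c_0-c_1}\le1/2$. For each $x$,
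\[
\KL\big(\mathcal N(\sqrt{\abar_T}\,x,(1-\abar_T)I)\,\|\,\mathcal N(0,I)\big)
=\frac{\abar_T\|x\|^2-d\abar_T-d\log(1-\abar_T)}{2}
\le\frac{\abar_T\|x\|^2+d\abar_T^2}{2}.
\]
Apply Pinsker's inequality for each $x$, and then average over
$x\sim p_{\mathsf{data}}$:
\[
\TV(p_{X_T},p_{Y_T})
\le\tfrac12\big(\sqrt{\abar_T}\,\E\|X_0\|+\abar_T\sqrt d\big)
\le1/T+\sqrt d\,T^{2c_0-c_1}.\qedhere
\]
\end{proof}

\end{document}
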